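\documentclass[1p]{elsarticle}
\usepackage{amsmath,amssymb}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\def\A{{\mathcal A}}
\def\B{{\mathcal B}}
\def\G{{\mathcal G}}
\def\K{{\mathcal K}}
\def\L{{\mathcal L}}
\def\N{{\mathcal N}}
\def\P{{\mathcal P}}
\def\Q{{\mathcal Q}}
\def\S{{\mathcal S}}
\def\T{{\mathcal T}}
\def\U{{\mathcal U}}
\def\W{{\mathcal W}}
\def\X{{\mathcal X}}
\def\Y{{\mathcal Y}}
\def\Z{{\mathcal Z}}
\def\eps{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}
\newdefinition{remark}{Remark}
\newproof{proof}{Proof}
\journal{}

\begin{document}
\begin{frontmatter}

\title{A Majorized-Generalized ADMM for Convex Composite Programming without Smoothness Assumptions}
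\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The majorized-generalized alternating direction method of multipliers (ADMM) of Qin, Xiao and Li linearizes one convex term in each of its two blocks. Its convergence theorem requires these terms to have globally Lipschitz continuous gradients. We remove this requirement. When the majorization operators and the relaxation factor are adjusted through one scalar found by backtracking, the whole primal-dual sequence converges for arbitrary real-valued convex terms, differentiable or not. The same holds for extended-real-valued terms with no subgradient on the boundary of their domains, such as the negative log-determinant and the negative entropy. With a fixed relaxation factor and real-valued terms, the primal sequence still converges, but the multipliers need not. The ergodic rate adapts to the H\"older smoothness at the limit point. Examples show that the conditions on the boundary and on the backtracking tolerances cannot be dropped.
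\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec1}

Let $\X$, $\Y$ and $\Z$ be finite dimensional real inner product spaces, let $\A:\Z\to\X$ and $\B:\Z\to\Y$ be linear, and let $c\in\Z$. We consider
\begin{equation}\label{pro}
\min_{x\in\X,\,y\in\Y}\big\{p(x)+f(x)+q(y)+g(y)\ \big|\ \A^*x+\B^*y=c\big\},
\end{equation}
where all four functions are closed, proper and convex. The functions $p$ and $q$ are simple enough to be kept in the subproblems, while $f$ and $g$ are accessed only through values and subgradients.

For $f$ and $g$ with Lipschitz continuous gradients, Qin, Xiao \& Li \cite{QXL} replaced these two terms by quadratic majorants in the generalized ADMM of Eckstein \& Bertsekas \cite{EB}. Their method, MGADMM, can be written as
\begin{equation}\label{old}
\left\{
\begin{aligned}
x^{k+1}&=\argmin_x\Big\{p(x)+\big\langle\nabla f(x^k)+\A\big(z^k+\sigma(\A^*x^k+\B^*y^k-c)\big),x\big\rangle+\tfrac12\|x-x^k\|_\P^2\Big\},\\
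y^{k+1}&=\argmin_y\Big\{q(y)+\big\langle\nabla g(y^k)+\B(z^k+\sigma\rho s^k),y\big\rangle+\tfrac12\|y-y^k\|_\Q^2\Big\},\\
z^{k+1}&=z^k+\sigma\rho s^k+\sigma\B^*(y^{k+1}-y^k),
\end{aligned}
\right.
\end{equation}
where $s^k=\A^*x^{k+1}+\B^*y^k-c$, $\sigma>0$, $\rho\in(0,2)$, and
$$
\P=\widehat\Sigma_f+\S+\sigma\A\A^*,\qquad \Q=\widehat\Sigma_g+\T+\sigma\B\B^*.
$$
Here $\widehat\Sigma_f$ and $\widehat\Sigma_g$ are the Hessians of the majorants. The proximal operators $\S$ and $\T$ are chosen to make the subproblems easy, for instance by the symmetric Gauss-Seidel (sGS) decomposition \cite{SGS}. Under conditions on $\S$ and $\T$, \cite[Theorem 4.1(II)]{QXL} shows that (\ref{old}) converges to a primal-dual solution.

Many convex functions have no global quadratic majorant. Examples are exponentials, $\ell_r$ losses with $1\le r<2$, the largest eigenvalue and the negative entropy. Another is $-\log\det$, which plays the role of $g$ in the second experiment of \cite{QXL}. Global majorants are also assumed for the majorized ADMM of Li et al. \cite{LST}, in its refinements \cite{ZWZ,CSTZ}, in the generalized version of Li et al. \cite{LZX}, and in the recent accelerated version of Zhang et al. \cite{ZLZ}.

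For other splitting methods, several ways around a global constant are known. Malitsky \& Pock \cite{MP} gave a primal-dual line search, and Latafat et al. \cite{LTSP} treated locally Lipschitz gradients. Closest to our setting, Jang et al. \cite{ALIA} proposed an adaptive linearized ADMM for differentiable $f$ and $g$. Continuity of the gradient suffices for the line searches of Tseng \cite{TSENG} and, in forward-backward splitting, of Bello Cruz \& Nghia \cite{BN} and Salzo \cite{SALZO}. Their hypotheses keep the iterates away from the boundary of the region of differentiability. For nondifferentiable terms, convergence of the iterates is known for projected and proximal subgradient methods \cite{AIS,BC}. For ADMM with subgradient steps, Ouyang et al. \cite{OHTG} obtained ergodic rates under boundedness assumptions.

In this paper we prove the conclusion of \cite[Theorem 4.1(II)]{QXL} without assuming that $f$ and $g$ are differentiable or finite, and without any bound on their subgradients. Fixed operators cannot achieve this (Section \ref{sec52}). We therefore run (\ref{old}) with $(1+t)\P$, $(1+t)\Q$ and relaxation factor $\rho/(1+\kappa t)$, where $\kappa\ge0$ is fixed. The scalar $t$ starts at zero and grows only when a computable test fails. The results are as follows.
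\begin{itemize}
\item For every $\kappa>0$ the whole sequence $\{(x^k,y^k,z^k)\}$ converges to a primal-dual solution, provided $f$ and $g$ have no subgradients on the boundaries of their domains. For real-valued functions this condition is void.
\item For $\kappa=0$, where only the majorization operators change, $\{(x^k,y^k)\}$ converges to a solution for all real-valued convex $f$ and $g$. The multipliers may fail to converge.
\item If the gradients are $\nu$-H\"older continuous near the limit, with $\nu=0$ standing for the nonsmooth case, suitable tolerances give the ergodic rate $o(N^{-(1+\nu)/2}\log^{1-\nu}N)$. The method does not use $\nu$.
\end{itemize}
Under the hypotheses of \cite[Theorem 4.1(II)]{QXL}, and with a large enough first tolerance, the iterates are exactly those of (\ref{old}). We know of no earlier convergence theorem for a linearized ADMM on this class of functions.

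Several ingredients are borrowed. Lemma \ref{basic} is a variable-parameter form of \cite[Lemma 3.4]{QXL}. Monitoring an accumulated error and enlarging the proximal terms when needed goes back to \cite{LST}. An additive tolerance in the majorization test is the device of Nesterov's universal methods \cite{NES}, and primal and dual steps are shortened together in \cite{MP}. The new steps are the proof that the iterates cannot stall at the boundary of the domain (Lemma \ref{nostall}) and the identification of the limit when the step sizes vanish.

Section \ref{sec2} fixes the assumptions. Section \ref{sec3} states the algorithm and its basic estimates, and Section \ref{sec4} proves the main theorem. Section \ref{sec5} gives an application and the counterexamples, and Section \ref{sec6} concludes.

\section{Preliminaries}\label{sec2}

We write $u=(x,y)$, $w=(x,y,z)$ and
$$
\psi(u):=p(x)+q(y),\quad h(u):=f(x)+g(y),\quad \Theta:=\psi+h,\quad r(u):=\A^*x+\B^*y-c.
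$$
Let $\Omega$ be the interior of $\dom h$. Let $\Theta^*$ be the optimal value of (\ref{pro}) and $\U^*$ its solution set. The set $\W^*$ of Karush-Kuhn-Tucker (KKT) points consists of all $(\bar u,\bar z)$ such that
\begin{equation}\label{kkt}
r(\bar u)=0\quad\text{and}\quad \Theta(u)+\langle\bar z,r(u)\rangle\ge\Theta(\bar u)\quad\text{for all }u.
\end{equation}

\begin{assumption}\label{as1}
The set $\W^*$ is nonempty.
\end{assumption}
\begin{assumption}\label{as2}
The set $\dom\psi\cap\Omega$ is nonempty, and $\partial h(u)=\emptyset$ for every $u\in\cl(\dom\psi)\setminus\Omega$.
\end{assumption}

Assumption \ref{as1} is also used in \cite{QXL}. Under it, $\W^*$ is the product of $\U^*$ and the dual solution set. We fix $w^*=(u^*,z^*)\in\W^*$ and put
$$
\Gamma(u):=\Theta(u)-\Theta^*+\langle z^*,r(u)\rangle\ge0,\qquad E(u):=\Gamma(u)+\|r(u)\|^2 .
$$
The function $E$ is lower semicontinuous and vanishes exactly on $\U^*$.

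The second part of Assumption \ref{as2} holds if each of $f$ and $g$ is real-valued, or essentially smooth \cite[Theorem 26.1]{ROC}, or a sum of one function of each kind. By the sum rule \cite[Theorem 23.8]{ROC}, $\partial\Theta=\partial\psi+\partial h$. Hence $h$ has a subgradient at each point of $\U^*$, and
\begin{equation}\label{interior}
\U^*\subset\Omega .
\end{equation}

From now on $\P$ and $\Q$ are any self-adjoint operators with
\begin{equation}\label{PQ}
\P\succ0,\qquad \Q\succ0,\qquad \P\succeq\sigma\A\A^*,\qquad \Q\succeq\sigma\B\B^* .
\end{equation}
They need not be related to $f$ and $g$. We set $\G:=\mathrm{Diag}(\P,\Q)$.

For $\nu\in[0,1]$ we call $h$ \emph{$\nu$-smooth} on a set $\K\subset\Omega$ if, for some $H>0$,
\begin{equation}\label{holder}
h(u')-h(u)-\langle\zeta,u'-u\rangle\le H\|u'-u\|_\G^{1+\nu}\qquad\text{for all }u,u'\in\K,\ \zeta\in\partial h(u).
\end{equation}
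This holds if $\K$ is convex and $\nabla h$ is $\nu$-H\"older continuous on $\K$. By \cite[Theorem 24.7]{ROC}, $\partial h$ is bounded and $h$ is $0$-smooth on every compact subset of $\Omega$.

We use two more standard facts. First, a proper convex function has an affine minorant, so it is bounded below on bounded sets. Second, the map
$$
\Pi_\lambda(x):=\argmin_{x'}\big\{\lambda p(x')+\tfrac12\|x'-x\|_\P^2\big\}
$$
is nonexpansive for $\|\cdot\|_\P$, and
\begin{equation}\label{prox}
\Pi_\lambda(x)-x\to0\quad\text{as }\lambda\downarrow0,\quad\text{uniformly on bounded subsets of }\dom p .
\end{equation}
Indeed, pointwise convergence follows from $\frac12\|\Pi_\lambda(x)-x\|^2_\P\le\lambda(p(x)-p(\Pi_\lambda(x)))$ and an affine minorant of $p$. Nonexpansiveness makes it uniform. The same applies to $q$ and $\Q$. The letter $C$ denotes positive constants independent of the iteration counter.

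\section{A majorized and generalized ADMM with backtracking}\label{sec3}

\subsection{Construction of the algorithm}

Fix $\kappa\ge0$ and $\theta\in(0,1)$. For $t\ge0$ let
$$
\rho_t:=\frac{\rho}{1+\kappa t},\qquad \P_t:=(1+t)\P-\sigma\A\A^*,\qquad \Q_t:=(1+t)\Q-\sigma\B\B^* .
$$
Suppose that $u^k\in\dom\psi\cap\Omega$, $z^k\in\Z$ and $\zeta^k=(\xi^k,\eta^k)\in\partial f(x^k)\times\partial g(y^k)$ are given. The \emph{trial} with parameter $t$ is
\begin{equation}\label{trial}
\left\{
\begin{aligned}
x^+&:=\argmin_x\Big\{p(x)+\big\langle\xi^k+\A(z^k+\sigma r(u^k)),x\big\rangle+\tfrac{1+t}2\|x-x^k\|_\P^2\Big\},\\
s&:=\A^*x^++\B^*y^k-c,\\
y^+&:=\argmin_y\Big\{q(y)+\big\langle\eta^k+\B(z^k+\sigma\rho_ts),y\big\rangle+\tfrac{1+t}2\|y-y^k\|_\Q^2\Big\},\\
z^+&:=z^k+\sigma\rho_ts+\sigma\B^*(y^+-y^k).
\end{aligned}
\right.
\end{equation}
This is a step of (\ref{old}) with majorization operators $\widehat\Sigma_f+t\P$ and $\widehat\Sigma_g+t\Q$ and relaxation factor $\rho_t$. The quadratic parts of the subproblems are only multiplied by a scalar, so closed-form solutions and sGS decompositions remain available.

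If $u^+\in\Omega$, we define the linearization error $D$, the decrease $\delta$ and the excess $e$ of the trial by
\begin{align}
D&:=h(u^+)-h(u^k)-\langle\zeta^k,u^+-u^k\rangle,\nonumber\\
\delta&:=\|x^+-x^k\|_{\P_t}^2+\|y^+-y^k\|_{\Q_t}^2+\sigma(2-\rho_t)\|s\|^2,\nonumber\\
e&:=\frac{\max\{2D-\theta\delta,0\}}{\max\{1,t\}} .\label{excess}
\end{align}
We have $D=D_f+D_g$, where $D_f,D_g\ge0$ are the contributions of $f$ and $g$. By (\ref{PQ}) and $r(u^+)=s+\B^*(y^+-y^k)$,
\begin{equation}\label{delta}
\delta\ge t\|u^+-u^k\|_\G^2+\sigma(2-\rho)\|s\|^2,\qquad\text{and}\qquad \|r(u^+)\|^2\le C\delta\ \text{ if }t\ge1 .
\end{equation}
The tolerances form a positive nonincreasing sequence with
\begin{equation}\label{tol}
\sum_k\eps_k<\infty\qquad\text{and}\qquad\sum_k\sqrt{\eps_k}=\infty .
\end{equation}

\medskip
\noindent{\bf Algorithm: MGADMM with backtracking}
\smallskip\hrule\smallskip
\noindent{\bf Step 0.} Take $\sigma>0$, $\rho\in(0,2)$, $\kappa\ge0$, $\theta\in(0,1)$, operators satisfying (\ref{PQ}) and tolerances satisfying (\ref{tol}). Take $u^0\in\dom\psi\cap\Omega$ and $z^0\in\Z$. Set $t:=0$ and $k:=0$.

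\noindent{\bf Step 1.} Pick any $\zeta^k\in\partial h(u^k)$.

\noindent{\bf Step 2.} Compute the trial (\ref{trial}). Accept it if
\begin{equation}\label{test}
u^+\in\Omega\qquad\text{and}\qquad e+\sum_{i<k}e_i\le\sum_{i\le k}\eps_i .
\end{equation}
Otherwise set $t:=2t+1$ and repeat Step 2.

\noindent{\bf Step 3.} Set $w^{k+1}:=w^+$, $t_k:=t$ and $e_k:=e$. Increase $k$ by one and return to Step 1.
\smallskip\hrule\medskip

The sequence $\{t_k\}$ is nondecreasing, and $\log_2(1+t_k)$ trials have been rejected in total by the end of iteration $k$. The test gives $\sum_ke_k<\infty$, and it accepts every trial with $u^+\in\Omega$ and $e\le\eps_k$. Quantities of the accepted trial carry the index $k$, as in $s^k$, $D_k$ and $\delta_k$.

\subsection{Some useful lemmas}

\begin{lemma}\label{small}
Let (\ref{holder}) hold on $\K$, and consider a trial with $t\ge1$ and $u^k,u^+\in\K$. If $\nu<1$, then
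$$
e\le\theta\Big(\frac{2H}{\theta t}\Big)^{2/(1-\nu)} .
$$
If $\nu=1$ and $t\ge2H/\theta$, then $e=0$. Moreover, Step 2 always ends after finitely many trials.
\end{lemma}
\begin{proof}
Put $a=\|u^+-u^k\|_\G$ and $R=2H/(\theta t)$. By (\ref{holder}) and (\ref{delta}), $e\le\theta\max\{Ra^{1+\nu}-a^2,0\}$. The right side is zero unless $a^{1-\nu}<R$, which gives both bounds.

Now fix $k$ and let $t\to\infty$. By (\ref{prox}) and nonexpansiveness, $x^+\to x^k$. So $s$ stays bounded, and likewise $y^+\to y^k$. Thus $u^+$ enters a compact neighborhood of $u^k$ in $\Omega$, and the bound with $\nu=0$ gives $e\le\eps_k$ for large $t$. \qed
\end{proof}

Define the quadratic forms
\begin{align*}
\phi_t(w)&:=\frac1{\sigma\rho_t}\|z-\sigma\B^*y\|^2+2\langle z,\B^*y\rangle+\|x\|_{\P_t}^2+\|y\|_{\Q_t}^2,\\
V(w)&:=\|u\|_\G^2+\frac{\kappa}{\sigma\rho}\|z-\sigma\B^*y\|^2 .
\end{align*}
The parameters in (\ref{trial}) were chosen so that $\phi_t$ is affine in $t$:
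\begin{equation}\label{affine}
\phi_t=\phi_0+tV .
\end{equation}
Expanding the squares shows that
\begin{equation}\label{phi0}
\phi_0(w)=\frac1{\sigma\rho}\|z+\sigma(\rho-1)\B^*y\|^2+\|x\|_{\P_0}^2+\|y\|^2_{\Q_0+\sigma(2-\rho)\B\B^*}\ge0 ,
\end{equation}
which is the function used in \cite{QXL}. The form $V$ is positive definite when $\kappa>0$.

For a trial we also put
$$
v:=(1+t)\G(u^k-u^+),\qquad b:=\big(\A(z^k+\sigma r(u^k)),\ \B(z^k+\sigma\rho_ts)\big).
$$
The optimality conditions of (\ref{trial}) then read
\begin{equation}\label{opt}
v-\zeta^k-b\in\partial\psi(u^+).
\end{equation}

\begin{lemma}\label{basic}
Consider a trial with $u^+\in\Omega$. For all $u=(x,y)\in\dom\Theta$,
\begin{align}
(p+f)(x^+)-(p+f)(x)&\le D_f-\langle\A(z^k+\sigma s)+\P_t(x^+-x^k),x^+-x\rangle,\label{bx}\\
(q+g)(y^+)-(q+g)(y)&\le D_g-\langle\B z^++\Q_t(y^+-y^k),y^+-y\rangle,\label{by}\\
\Theta(u^+)-\Theta(u)&\le D+\langle v-b,u^+-u\rangle.\label{bu}
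\end{align}
If $\bar u\in\dom\Theta$, $r(\bar u)=0$, $\bar z\in\Z$ and $\bar w=(\bar u,\bar z)$, then
\begin{equation}\label{bw}
2\big[\Theta(u^+)-\Theta(\bar u)+\langle\bar z,r(u^+)\rangle\big]+\delta\le\phi_t(w^k-\bar w)-\phi_t(w^+-\bar w)+2D .
\end{equation}
\end{lemma}
\begin{proof}
Convexity gives $f(x^+)-f(x)\le D_f+\langle\xi^k,x^+-x\rangle$. Add the subgradient inequality for $p$ from (\ref{opt}) and use $r(u^k)=s-\A^*(x^+-x^k)$. This proves (\ref{bx}). The proof of (\ref{by}) is the same, with the formula for $z^+$. Their sum is (\ref{bu}).

Let the subscript $e$ denote the difference from $\bar w$. Add (\ref{bx}) and (\ref{by}) at $u=\bar u$, and add $\langle\bar z,r(u^+)\rangle$ to both sides. The bracket in (\ref{bw}) is then at most
$$
D+\Xi-\langle\P_t(x^+-x^k),x^+_e\rangle-\langle\Q_t(y^+-y^k),y_e^+\rangle,
$$
where $\Xi=-\langle z_e^k+\sigma s,\A^*x_e^+\rangle-\langle z_e^+,\B^*y_e^+\rangle$. Put $\omega=z_e^k-\sigma\B^*y_e^k$ and $\omega^+=z_e^+-\sigma\B^*y_e^+$. Then $\omega^+=\omega+\sigma\rho_ts$. Since $\A^*x_e^+=s-\B^*y_e^k$,
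\begin{align*}
2\Xi&=-2\langle\omega,s\rangle-2\sigma\|s\|^2+2\langle z_e^k,\B^*y_e^k\rangle-2\langle z_e^+,\B^*y_e^+\rangle\\
&=\frac{\|\omega\|^2-\|\omega^+\|^2}{\sigma\rho_t}-\sigma(2-\rho_t)\|s\|^2+2\langle z_e^k,\B^*y_e^k\rangle-2\langle z_e^+,\B^*y_e^+\rangle .
\end{align*}
Finally, $2\langle\P_t(x^+-x^k),x_e^+\rangle=\|x_e^+\|_{\P_t}^2-\|x_e^k\|_{\P_t}^2+\|x^+-x^k\|_{\P_t}^2$, and similarly for $y$. Collecting terms gives (\ref{bw}). \qed
\end{proof}

Put
$$
\alpha_k:=1/\max\{1,t_k\},\qquad \Phi_k:=\alpha_k\phi_{t_k}.
$$
Let $k_0$ be the first index with $t_k\ge1$, and let $k_0=0$ if there is none. By (\ref{affine}), $\Phi_k=V+\alpha_k\phi_0$ whenever $t_k\ge1$. Hence in all cases
\begin{equation}\label{mono}
\Phi_k-\Phi_{k+1}=(\alpha_k-\alpha_{k+1})\phi_0\ge0\qquad(k\ge k_0).
\end{equation}

\begin{lemma}\label{fejer}
Let $\bar u\in\dom\Theta$, $r(\bar u)=0$ and $\bar z\in\Z$. For all $n>m\ge k_0$,
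\begin{equation}\label{window}
\Phi_n(w^n-\bar w)+2\sum_{k=m}^{n-1}\alpha_k\big[\Theta(u^{k+1})-\Theta(\bar u)+\langle\bar z,r(u^{k+1})\rangle\big]\le\Phi_m(w^m-\bar w)+\sum_{k=m}^{n-1}e_k .
\end{equation}
Under Assumption \ref{as1}, $\Phi_k(w^k-\bar w)$ converges for every $\bar w\in\W^*$, and
\begin{equation}\label{sums}
\sum_k\alpha_k\big(\Gamma(u^{k+1})+\delta_k+D_k\big)<\infty,\qquad
\sum_k(\alpha_k-\alpha_{k+1})\phi_0(w^{k+1}-w^*)<\infty .
\end{equation}
If in addition $t_k\to\infty$, then $\{u^k\}$ is bounded,
\begin{equation}\label{more}
\|z^k\|=O(\sqrt{t_{k-1}}),\qquad \sum_k\alpha_kE(u^{k+1})<\infty,
\end{equation}
and $\{z^k\}$ is bounded when $\kappa>0$.
\end{lemma}
\begin{proof}
By (\ref{excess}), $2\alpha_kD_k\le\theta\alpha_k\delta_k+e_k$. Multiplying (\ref{bw}) by $\alpha_k$ therefore gives
\begin{multline*}
\Phi_k(w^{k+1}-\bar w)+2\alpha_k\big[\Theta(u^{k+1})-\Theta(\bar u)+\langle\bar z,r(u^{k+1})\rangle\big]+(1-\theta)\alpha_k\delta_k\\
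\le\Phi_k(w^k-\bar w)+e_k .
\end{multline*}
Summation and (\ref{mono}) yield (\ref{window}).

For $\bar w\in\W^*$ the bracket is nonnegative. So $\Phi_k(w^k-\bar w)+\sum_{i\ge k}e_i$ is nonincreasing for $k\ge k_0$, and it converges. Summing with $\bar w=w^*$ and keeping all terms gives (\ref{sums}). The term with $D_k$ is controlled by the first inequality of this proof.

The displayed inequality also shows that $\Phi_{k-1}(w^k-w^*)$ is bounded. If $t_k\to\infty$, this quantity equals $V(w^k-w^*)+\phi_0(w^k-w^*)/t_{k-1}$ for large $k$. The bounds on $u^k$ and $z^k$ follow from the definition of $V$ and from (\ref{phi0}). The series in (\ref{more}) converges by (\ref{delta}) and (\ref{sums}). \qed
\end{proof}

\section{Convergence analysis}\label{sec4}

Assumptions \ref{as1} and \ref{as2} hold throughout this section. Either $t_k$ is eventually constant or $t_k\to\infty$. We begin with the first case.

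\begin{lemma}\label{const}
If $\{t_k\}$ is bounded, then $\{w^k\}$ converges to a point of $\W^*$.
\end{lemma}
\begin{proof}
Let $t_k=t$ for large $k$. By Lemma \ref{fejer}, $\delta_k\to0$ and $D_k\to0$, and $\phi_t(w^k-\bar w)$ converges for each $\bar w\in\W^*$. We have $\phi_t\ge\phi_0$ and $\Q_0+\sigma(2-\rho)\B\B^*\succeq\min\{1,2-\rho\}\Q$. Also
\begin{equation}\label{xrec}
\|x^{k+1}-\bar x\|_\P^2=\|x^{k+1}-\bar x\|_{\P_0}^2+\sigma\|s^k-\B^*(y^k-\bar y)\|^2 .
\end{equation}
Since $s^k\to0$, (\ref{phi0}) and (\ref{xrec}) show that $\{w^k\}$ is bounded.

Let $(x^{k+1},y^k,z^k)\to\bar w$ along a subsequence. Then $r(\bar u)=0$ because $s^k\to0$. Moreover, $\P_t(x^{k+1}-x^k)\to0$ and $\Q_t(y^k-y^{k-1})\to0$. Pass to the limit in (\ref{bx}) at iteration $k$ and in (\ref{by}) at iteration $k-1$, using lower semicontinuity. The sum of the two limits is (\ref{kkt}), so $\bar w\in\W^*$.

As $\|x^{k+1}-x^k\|_{\P_t}\to0$, the convergent sequence $\phi_t(w^k-\bar w)$ tends to zero along the subsequence. Its limit is therefore zero, and (\ref{phi0}) and (\ref{xrec}) give $w^k\to\bar w$. \qed
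\end{proof}

Next we bound the growth of $t_k$ when the iterates stay away from the boundary of $\Omega$.

\begin{lemma}\label{growth}
Suppose that $t_k\to\infty$ and that the set of cluster points of $\{u^k\}$ lies in $\Omega$. Let $h$ be $\nu$-smooth on a compact neighborhood $\K\subset\Omega$ of this set. Then, for large $k$, the point $u^k$ and all trial points of iteration $k$ lie in $\K$. Moreover, $\nu<1$ and $t_k=O(\eps_k^{-(1-\nu)/2})$. Since $\nu=0$ is always admissible, $\sum_k\alpha_k=\infty$.
\end{lemma}
\begin{proof}
The bounded sequence $\{u^k\}$ approaches its set of cluster points, so $\{\zeta^k\}$ is bounded. Every trial of iteration $k$ has $t\ge t_{k-1}$. With $\lambda=1/(1+t)$,
$$
x^+=\Pi_\lambda\big(x^k-\lambda\P^{-1}[\xi^k+\A(z^k+\sigma r(u^k))]\big).
$$
By (\ref{more}), the vector subtracted from $x^k$ is $O(t_{k-1}^{-1/2})$. Hence (\ref{prox}) gives $x^+-x^k\to0$, uniformly over the trials of iteration $k$. Then $s$ is bounded, and the same argument gives $y^+-y^k\to0$. This proves the first claim.

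For large $k$, a rejected trial must therefore have $e>\eps_k$. If $\nu=1$, Lemma \ref{small} excludes this for large $t$, contrary to $t_k\to\infty$. If $\nu<1$, it shows that a rejected trial has $t\le C\eps_k^{-(1-\nu)/2}$. Thus
$$
t_k\le\max\big\{t_{k-1},\,2C\eps_k^{-(1-\nu)/2}+1\big\}.
$$
The bound on $t_k$ follows because $\{\eps_k\}$ is nonincreasing. The last claim follows from (\ref{tol}). \qed
\end{proof}

So far nothing prevents the iterates from approaching the boundary of $\Omega$, where $h$ may stay finite while its subgradients blow up. The next lemma shows that they cannot stall there. We use the following consequence of (\ref{bu}), valid for all $u\in\dom\Theta$:
\begin{equation}\label{primal}
\|u^{k+1}-u\|_\G^2\le\|u^k-u\|_\G^2+\frac2{1+t_k}\big[D_k+\Theta(u)-\Theta(u^{k+1})+\langle b^k,u-u^{k+1}\rangle\big].
\end{equation}
Note that $\alpha_k\le2/(1+t_k)\le2\alpha_k$.

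\begin{lemma}\label{nostall}
If $\kappa>0$, then $\sum_k\alpha_k=\infty$.
\end{lemma}
\begin{proof}
Suppose that $\sum_k\alpha_k<\infty$. Then $t_k\to\infty$, and $\{w^k\}$ and $\{b^k\}$ are bounded by Lemma \ref{fejer}. By (\ref{primal}) and (\ref{sums}), $\|u^k-u\|_\G$ converges for every $u\in\dom\Theta$, and hence for every $u\in\cl(\dom\Theta)$. Taking for $u$ a cluster point, we see that $u^k$ converges to some $u^\infty\in\cl(\dom\Theta)$.

By Lemma \ref{growth}, $u^\infty\notin\Omega$. Assumption \ref{as2} gives $\partial h(u^\infty)=\emptyset$. Since the graph of $\partial h$ is closed, $\|\zeta^k\|\to\infty$.

Put $d^k=u^k-u^{k+1}$, so that $d^k\to0$ and $v^k=(1+t_k)\G d^k$. We first compare $v^k$ with $\zeta^k$. Choose a closed ball in $\Omega$ with center $u^0$ and radius $\gamma>0$. The subgradient inequality for $h$ at the point $u^0+\gamma\zeta^k/\|\zeta^k\|$ gives
$$
\langle\zeta^k,u^k-u^0\rangle\ge\gamma\|\zeta^k\|-C .
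$$
By (\ref{opt}), $\langle v^k-\zeta^k-b^k,u^{k+1}-u^0\rangle\ge\psi(u^{k+1})-\psi(u^0)\ge-C$. Together these yield
$$
\langle v^k,u^{k+1}-u^0\rangle\ge(\gamma-\|d^k\|)\|\zeta^k\|-C .
$$
Hence $\|v^k\|\to\infty$ and $\|\zeta^k\|=O(\|v^k\|)$. In particular, $d^k\ne0$ for large $k$.

For fixed $u\in\dom\Theta$, the subgradient inequalities for $\psi$ and $h$ give
\begin{align*}
\langle v^k,u-u^{k+1}\rangle&\le\Theta(u)-\psi(u^{k+1})-h(u^k)+\langle b^k,u-u^{k+1}\rangle+\langle\zeta^k,d^k\rangle\\
&\le C+\|\zeta^k\|\|d^k\|=o(\|v^k\|).
\end{align*}
Let $\L$ be the subspace parallel to the affine hull of $\dom\Theta$. It contains every $d^k$. The last estimate shows that all cluster points of $d^k/\|d^k\|_\G$ belong to the closed convex cone
$$
\N:=\{n\in\L\mid\langle n,\G(u-u^\infty)\rangle\le0\ \text{ for all }u\in\dom\Theta\}.
$$

Take $\hat u$ in the relative interior of $\dom\Theta$. There is $\gamma'>0$ such that $\hat u+\gamma'n\in\dom\Theta$ for all $n\in\L$ with $\|n\|_\G=1$. If also $n\in\N$, then $\langle n,\G(u^\infty-\hat u)\rangle\ge\gamma'$. Therefore
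$$
\langle d^j,\G(u^\infty-\hat u)\rangle\ge\tfrac12\gamma'\|d^j\|_\G\qquad\text{for large }j .
$$
Summing over $j\ge k$ and using $\sum_{j\ge k}d^j=u^k-u^\infty$, we obtain for large $k$
\begin{equation}\label{length}
0<\ell_k:=\sum_{j\ge k}\|d^j\|_\G\le C\|u^k-u^\infty\|_\G .
\end{equation}

On the other hand, $u^k\in\dom\Theta$, so $\langle n,\G(u^k-u^\infty)\rangle\le0$ for all $n\in\N$. The point of $\N$ nearest to $u^k-u^\infty$ in $\|\cdot\|_\G$ is thus the origin. The distance to a convex cone is subadditive, and $\dist_\G(d^j,\N)=o(\|d^j\|_\G)$. Hence
$$
\|u^k-u^\infty\|_\G=\dist_\G(u^k-u^\infty,\N)\le\sum_{j\ge k}\dist_\G(d^j,\N)=o(\ell_k),
$$
which contradicts (\ref{length}). \qed
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $p,q,f,g$ be closed proper convex functions for which Assumptions \ref{as1} and \ref{as2} hold. Let $\{(x^k,y^k,z^k)\}$ be generated by MGADMM with backtracking, with any $\rho\in(0,2)$.

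\noindent{\bf(I)} If $\kappa>0$, then $\{(x^k,y^k)\}$ converges to an optimal solution of (\ref{pro}), $\{z^k\}$ converges to an optimal solution of its dual, and $\Theta(u^k)\to\Theta^*$.

\noindent{\bf(II)} Let $\kappa=0$ and $\cl(\dom\psi)\subset\Omega$, as is the case for real-valued $f$ and $g$. Then $\{(x^k,y^k)\}$ converges to an optimal solution of (\ref{pro}).

\noindent{\bf(III)} In either case, let $h$ be $\nu$-smooth on a neighborhood of $\lim_ku^k$, which is always true for $\nu=0$. Then $t_k=O(\eps_k^{-(1-\nu)/2})$, and the averages
$$
\hat u^N:=\frac1{\Lambda_N}\sum_{k=N}^{2N-1}\alpha_ku^{k+1},\qquad\Lambda_N:=\sum_{k=N}^{2N-1}\alpha_k,
$$
satisfy
\begin{equation}\label{rate}
|\Theta(\hat u^N)-\Theta^*|+\|r(\hat u^N)\|=o\big(N^{-1}\eps_{2N}^{-(1-\nu)/2}\big).
\end{equation}
If $\nu=1$, then only finitely many trials are rejected, and $\{z^k\}$ converges to a dual solution also in case {\bf(II)}.
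\end{theorem}
\begin{proof}
In (I) and (II) we show that
\begin{equation}\label{goal}
\Phi_k(w^k-\bar w)\to0\quad\text{and}\quad u^k\to\bar u\qquad\text{for some }\bar w\in\W^* .
\end{equation}
For bounded $\{t_k\}$, Lemma \ref{const} gives this together with $w^k\to\bar w$. If $t_k\to\infty$, then $\Phi_k\ge V$ for large $k$. By Lemma \ref{fejer} it then suffices to find $\bar w\in\W^*$ such that $\Phi_k(w^k-\bar w)\to0$ along a subsequence.

\medskip
{\bf(I)} Let $t_k\to\infty$. The sequence $\{w^k\}$ is bounded. By (\ref{more}) and Lemma \ref{nostall}, there are indices $k_j\to\infty$ with $E(u^{k_j})\to0$ and $w^{k_j}\to\bar w$. Thus $\bar u\in\U^*$, and $\Phi_{k_j}(w^{k_j}-\bar w)\to0$. It remains to show that $\bar z$ is a multiplier.

Choose $n_j>k_j$ such that $I_j=\{k_j,\dots,n_j-1\}$ satisfies $1\le\sum_{k\in I_j}\alpha_k\le2$. Since $\Gamma\ge0$, the bracket in (\ref{window}) is at least $-\|\bar z-z^*\|\|r(u^{k+1})\|$. By the Cauchy-Schwarz inequality, for $k_j\le n\le n_j$,
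$$
V(w^n-\bar w)\le\Phi_{k_j}(w^{k_j}-\bar w)+\sum_{k\ge k_j}e_k+2\|\bar z-z^*\|\Big(2\sum_{k\ge k_j}\alpha_k\|r(u^{k+1})\|^2\Big)^{1/2}.
$$
The right side tends to zero, and $V$ is positive definite. So $w^n\to\bar w$ uniformly for $k_j\le n\le n_j$. Consequently, uniformly for $k\in I_j$,
$$
b^k\to(\A\bar z,\B\bar z)\qquad\text{and}\qquad\Theta(u^{k+1})\ge\Theta^*-o(1).
$$
Fix $u\in\dom\Theta$ and sum (\ref{primal}) over $I_j$. The telescoped squared distances tend to zero, and so does the sum involving $D_k$, by (\ref{sums}). The weights $2/(1+t_k)$ add up to a number in $[1,4]$. In the limit we obtain
$$
0\le\Theta(u)-\Theta^*+\langle\bar z,r(u)\rangle .
$$
Hence $\bar w\in\W^*$ and (\ref{goal}) holds. As $V$ is positive definite, $w^k\to\bar w$.

We turn to the objective values, for bounded or unbounded $\{t_k\}$. By (\ref{interior}), $h$ is continuous at $\bar u$, and $\|\G^{-1}(\zeta^k+b^k)\|_\G\le M$ for some $M$. If $(1+t_k)\|u^{k+1}-u^k\|_\G\ge M$, testing (\ref{opt}) at $u^k$ gives $\psi(u^{k+1})\le\psi(u^k)$. Otherwise, testing it at $\bar u$ gives $\psi(u^{k+1})\le\psi(\bar u)+2M\|u^{k+1}-\bar u\|_\G$. Thus
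$$
\psi(u^{k+1})\le\max\{\psi(u^k),\ \psi(\bar u)+o(1)\}.
$$
By (\ref{sums}) and Lemma \ref{nostall}, $\liminf_k\Gamma(u^k)=0$, that is, $\liminf_k\psi(u^k)=\psi(\bar u)$. The two relations imply $\psi(u^k)\to\psi(\bar u)$, and so $\Theta(u^k)\to\Theta^*$.

\medskip
{\bf(II)} Let $t_k\to\infty$. We do not know that $\{z^k\}$ is bounded, so we use the rejected trials instead. All cluster points of $\{u^k\}$ lie in $\Omega$. Thus Lemma \ref{growth} applies with $\nu=0$, and $\sum_k\alpha_k=\infty$.

Choose $k_j\to\infty$ with $t_{k_j}>t_{k_j-1}\ge1$ and $u^{k_j}\to\bar u$, and put $\bar w=(\bar u,z^*)$. Since $\alpha_{k_j}\le\alpha_{k_j-1}-\alpha_{k_j}$, the second series in (\ref{sums}) gives $\alpha_{k_j}\phi_0(w^{k_j}-w^*)\to0$. Therefore
\begin{equation}\label{start}
\Phi_{k_j}(w^{k_j}-\bar w)\le\|u^{k_j}-\bar u\|_\G^2+2\alpha_{k_j}\phi_0(w^{k_j}-w^*)+2\alpha_{k_j}\phi_0(w^*-\bar w)\to0 .
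\end{equation}
It remains to show that $\bar u\in\U^*$.

The first trial of iteration $k=k_j$ has $t=t_{k-1}$ and is rejected. For large $j$ it lies in $\K$, so its excess is positive. Hence
$$
\theta\delta<2D\le2H\|u^+-u^k\|_\G .
$$
By (\ref{delta}), $\|u^+-u^k\|=O(1/t)$. It follows that $v=O(1)$, $D+\delta=O(1/t)$ and $r(u^+)=O(t^{-1/2})$. Also $b=(\A z^k,\B z^k)+O(1)$. Now (\ref{bu}) at $u=u^*$ and (\ref{more}) give
$$
\Theta(u^+)\le\Theta^*-\langle z^k,r(u^+)\rangle+O(1)\le C .
$$
These trial points converge to $\bar u$, so $\bar u\in\dom\Theta$ and $r(\bar u)=0$.

We may therefore apply (\ref{window}) with $\bar w$. Its bracket is at least $\Theta^*-\Theta(\bar u)$. Fix $\tau>0$. Since $\alpha_k\to0$, for large $j$ there is $n_j$ with $\tau\le\sum_{k=k_j}^{n_j-1}\alpha_k\le2\tau$. By (\ref{window}) and (\ref{start}),
$$
\max_{k_j<n\le n_j}\|u^n-\bar u\|_\G^2\le4\tau(\Theta(\bar u)-\Theta^*)+o(1),
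$$
while (\ref{more}) gives $\min_{k_j<n\le n_j}E(u^n)\to0$. A cluster point of the iterates attaining these minima lies in $\U^*$. Hence $\dist_\G(\bar u,\U^*)^2\le4\tau(\Theta(\bar u)-\Theta^*)$. Letting $\tau\downarrow0$ yields $\bar u\in\U^*$. Thus $\bar w\in\W^*$, and (\ref{goal}) follows from (\ref{start}).

\medskip
{\bf(III)} By (\ref{interior}), the limit $\bar u$ lies in $\Omega$. The bound on $t_k$ is trivial if $\{t_k\}$ is bounded, and otherwise follows from Lemma \ref{growth}. For $\nu=1$ that lemma forces $\{t_k\}$ to be bounded, and Lemma \ref{const} applies.

Take $\bar w$ from (\ref{goal}). Since $w^*\in\W^*$ was arbitrary, we may assume that $w^*=\bar w$. For $\gamma>0$ choose $a\in\Z$ with $\|a\|\le\gamma$ and $\langle a,r(\hat u^N)\rangle=\gamma\|r(\hat u^N)\|$. Apply (\ref{window}) to the point $(\bar u,\bar z+a)$ with $m=N$ and $n=2N$. Jensen's inequality and $\Phi_N(0,0,a)\le(1+\kappa)\gamma^2/(\sigma\rho)$ give
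$$
2\Lambda_N\big[\Gamma(\hat u^N)+\gamma\|r(\hat u^N)\|\big]\le2\Phi_N(w^N-\bar w)+\frac{2(1+\kappa)}{\sigma\rho}\gamma^2+\sum_{k\ge N}e_k .
$$
Let $N\to\infty$ and then $\gamma\downarrow0$. We obtain $\Lambda_N\Gamma(\hat u^N)\to0$ and $\Lambda_N\|r(\hat u^N)\|\to0$. Since $|\Theta-\Theta^*|\le\Gamma+\|\bar z\|\|r\|$ and $\Lambda_N\ge N\alpha_{2N}$, this proves (\ref{rate}). \qed
\end{proof}

For $\eps_k$ proportional to $1/((k+2)\log^2(k+2))$, the rate (\ref{rate}) is $o(N^{-(1+\nu)/2}\log^{1-\nu}N)$, and $O(\log N)$ trials are rejected in the first $N$ iterations. The exponent is that of the universal primal gradient method in \cite{NES}.

\begin{remark}
Suppose that the hypotheses of \cite[Theorem 4.1(II)]{QXL} hold. They imply (\ref{PQ}). Summing the descent inequality of that theorem shows that the iterates of (\ref{old}) satisfy $\sum_k\|u^{k+1}-u^k\|^2<\infty$. The global majorants then give $\sum_kD_k<\infty$. Since $e\le2D$, no trial is rejected if $\eps_0\ge2\sum_kD_k$. In that case Theorem \ref{main} is a statement about the sequence (\ref{old}) itself. For any other tolerances, only finitely many trials are rejected, by (III).

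Part (I) of \cite[Theorem 4.1]{QXL} is conditional on summability of the iterate differences, and it allows $\P_0$ and $\Q_0$ to be indefinite. We do not treat such operators.
\end{remark}

\section{Illustrative examples}\label{sec5}

\subsection{Sparse inverse covariance matrix estimation}

The dual estimation problem in \cite[Section 5.2]{QXL} has the form (\ref{pro}) with $f$ linear, $p$ the indicator function of a product of balls, $\B^*$ the identity, and $g(Z)=-\log\det Z$ on the positive definite cone. As $g$ already enforces positive definiteness, we may take $q=0$. The function $g$ is unbounded on bounded subsets of the cone, so it has no quadratic majorant.

However, $g$ is essentially smooth, and its gradient is locally Lipschitz continuous on the cone. If a KKT point exists, Theorem \ref{main}(I) and (III) apply with $\nu=1$, from every positive definite $Z^0$. Thus for $\kappa>0$ the primal and dual iterates converge, finitely many trials are rejected, and the error of the averages is $o(1/N)$.

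\subsection{Necessity of the conditions}\label{sec52}

In all examples below $\sigma=\rho=1$, $\Y=\Z=\mathbb R$, $\B=0$, $c=0$, and $\P$ and $\Q$ are identities.

First, no fixed value of $t$ suffices, even for continuously differentiable terms. For $q=0$ and $g(y)=\frac23|y|^{3/2}$, the $y$-step is $y^+=y-\lambda\sgn(y)\sqrt{|y|}$ with $\lambda=1/(1+t)$. It has the cycle $\pm\lambda^2/4$.

Next, the boundary condition is necessary for each individual $f$.

\begin{proposition}
Let $f$ be closed, proper and convex, and let its domain have nonempty interior. Suppose that $f$ has a subgradient at a boundary point of its domain. Then there is a problem (\ref{pro}) with this $f$ and with $\W^*\neq\emptyset$ on which the algorithm, from some admissible initial point, does not converge to a solution.
\end{proposition}
\begin{proof}
Let $\xi\in\partial f(\tilde x)$ with $\tilde x$ on the boundary. Let $x^0$ be an interior point and put $d=x^0-\tilde x$. Define $p(\tilde x+\tau d)=\tau(1-\langle\xi,d\rangle)$ for $\tau\in\mathbb R$, and $p=+\infty$ off this line. Take $\A=0$, $q(y)=y^2/2$, $g=0$ and $y^0=1$. Points of the line with $\tau<0$ lie outside $\dom f$, so $(\tilde x,0,0)\in\W^*$.

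The iterates are $x^k=\tilde x+\tau_kd$ with $\tau_k>0$. By monotonicity of $\partial f$,
$$
\tau_k-\tau_{k+1}=\frac{1+\langle\xi^k-\xi,d\rangle}{(1+t_k)\|d\|^2}\ge\frac1{(1+t_k)\|d\|^2}.
$$
Hence the numbers $\lambda_k=1/(1+t_k)$ are summable. Since $y^{k+1}=y^k/(1+\lambda_k)$, the sequence $\{y^k\}$ has a positive limit, whereas every solution has $y=0$. \qed
\end{proof}

Among positive, nonincreasing and summable tolerances, the second condition in (\ref{tol}) is also necessary.

\begin{proposition}
Let $\{\eps_k\}$ be positive and nonincreasing with $\sum_k\sqrt{\eps_k}<\infty$. Take $\X=\mathbb R$, $\A=0$, $p(x)=x^2/2$, $f=0$, $q=0$ and $g(y)=|y|$. If $x^0=1/2$ and $y^0\in(0,1)$ is irrational, then $\{x^k\}$ has a positive, hence nonoptimal, limit.
\end{proposition}
\begin{proof}
With $\lambda=1/(1+t)$, a trial is $x^+=x^k/(1+\lambda)$, $y^+=y^k-\lambda\sgn y^k$. Since $\lambda$ is rational, $y^k\ne0$ for all $k$. We have $\delta\le\frac54\lambda$. Moreover, $D=2|y^+|<2\lambda$ if $y$ changes sign, and $D=0$ otherwise. As $\lambda\le1/\max\{1,t\}\le2\lambda$, every trial has $e\le8\lambda^2$.

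If step $k$ changes the sign and $t_{k+1}=t_k$, then so does step $k+1$, and $|y^{k+1}|+|y^{k+2}|=\lambda$. In that case
$$
e_k+e_{k+1}\ge\lambda\big(4\lambda-\tfrac52\lambda\big)\ge\lambda^2 .
$$
Since $\sum_ke_k<\infty$, each value of $t$ is used only finitely often.

Let $J$ be the nonempty set of iterations that accept a given $\lambda\le1/2$, and let $k=\min J$. At iteration $k$ the trial with step $2\lambda$ was rejected. Therefore $|y^k|<2\lambda$ and
$$
\eps_k\le\sum_{i\le k}\eps_i-\sum_{i<k}e_i<32\lambda^2 .
$$
So all steps in $J$, except possibly the first, change the sign, and $\eps_i\le6\lambda\sqrt{\eps_i}$ for $i\in J$. By (\ref{test}),
$$
\tfrac12(|J|-2)\lambda^2\le\sum_{i\in J}e_i\le32\lambda^2+6\lambda\sum_{i\in J}\sqrt{\eps_i}.
$$
Hence $|J|\lambda\le66\lambda+12\sum_{i\in J}\sqrt{\eps_i}$. Summing over $\lambda=2^{-1},2^{-2},\dots$ gives $\sum_k1/(1+t_k)<\infty$, and the claim follows. \qed
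\end{proof}

Finally, part (II) of Theorem \ref{main} cannot be extended to the multipliers.

\begin{proposition}
Let $\kappa=0$. There is a problem with real-valued $p,q,f,g$ and $\W^*\ne\emptyset$, and an initial point, such that $\{z^k\}$ fails to converge for all tolerances satisfying (\ref{tol}).
\end{proposition}
\begin{proof}
Let $\chi(a)=a^8\sin\log|a|$ with $\chi(0)=0$. Take $\X=\mathbb R^2$, $\A^*x=x_1$, $f=0$, $q=0$, $g(y)=|y|$ and
$$
p(x)=2x_2^8+|x_1-\chi(x_2)| .
$$
We have $|\chi'(a)|\le9|a|^7$ and $|\chi''(a)|\le58a^6$. So $p$ is the maximum of two convex functions. The origin is the unique solution, and $z=0$ is a multiplier. Start with $x_2^0=1$ and $y^0$ irrational.

By Theorem \ref{main}, $x^k\to0$ and $\sum_k1/(1+t_k)=\infty$. Since $|y^{k+1}-y^k|=1/(1+t_k)$, (\ref{sums}) gives $\sum_k(1+t_k)^{-2}<\infty$. As $t_k$ is monotone, $t_k/\sqrt k\to\infty$.

Write $a_k=x_2^k$ and $m_k=x_1^k-\chi(a_k)$. For some $\mu_k\in\partial|\cdot|(m_{k+1})$, the iteration reads
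\begin{align*}
(1+t_k)(x_1^k-x_1^{k+1})&=\mu_k+z^k+x_1^k,\\
(1+t_k)(a_k-a_{k+1})&=16a_{k+1}^7-\mu_k\chi'(a_{k+1})=\beta_ka_{k+1}^7,\qquad\beta_k\in[7,25],\\
z^{k+1}-z^k&=x_1^{k+1}.
\end{align*}
Thus $a_k$ is positive and decreases to zero, and $a_k/a_{k+1}\to1$. Also
$$
a_{k+1}^{-6}-a_k^{-6}\le6a_{k+1}^{-7}(a_k-a_{k+1})\le150 .
$$
Hence $a_k^2\ge(1+150k)^{-1/3}$, and $(1+t_k)a_{k+1}^2\to\infty$.

Suppose that $z^k\to\bar z>-1$. Whenever $m_{k+1}>0$ we have $\mu_k=1$, and the first two equations give
$$
(1+t_k)(m_k-m_{k+1})=1+\bar z+o(1).
$$
For large $k$, therefore, $m_k\le0$ implies $m_{k+1}\le0$. Moreover, $m_k$ cannot stay positive, because $\sum_k1/(1+t_k)=\infty$. So $z^{k+1}-z^k\le\chi(a_{k+1})$ for all large $k$. If in addition $\sin\log a_{k+1}\le-1/2$, then
$$
z^k-z^{k+1}\ge\frac{a_{k+1}^8}2\ge\frac{(1+t_k)a_{k+1}^2}{50}\cdot\frac{a_k-a_{k+1}}{a_{k+1}}\ge\log\frac{a_k}{a_{k+1}} .
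$$
The sequence $\log a_k$ decreases to $-\infty$ with vanishing increments. So there are infinitely many disjoint runs of consecutive such indices over which it drops by at least one. Over each run $z^k$ also drops by at least one, which contradicts convergence.

If $z^k\to\bar z<1$, the same argument with signs reversed gives $m_k\ge0$ for large $k$. The runs with $\sin\log a_{k+1}\ge1/2$ then yield the contradiction. The two cases cover every possible limit. \qed
\end{proof}

\section{Conclusions}\label{sec6}

With one backtracked scalar, the majorized-generalized ADMM converges for all convex terms that have no subgradients on the boundaries of their domains, and its subproblems keep their structure. Smoothness is needed only for faster rates, and then only near the limit point. Convergence of the multipliers can fail if the relaxation factor stays fixed while the majorization operators grow.

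Two questions are left open. Our parameter $t$ never decreases, whereas the step sizes in \cite{MP,LTSP,ALIA} may grow again, and we do not know how much of that freedom is compatible with the present generality. We also do not know whether primal convergence for $\kappa=0$ holds under Assumptions \ref{as1} and \ref{as2} alone.

\end{document}
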